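\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{clm}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Steering the wheeled inverted pendulum with one motor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The reduced model of the Wheeled Inverted Pendulum (WIP) due to Gajbhiye, Banavar and Delgado has two inputs, one for each nonholonomic momentum. We show that one input is enough for steering, and we find the price of dropping the other. Rolling is ideal, the centre of mass is off the axle, and the inertial parameters are otherwise arbitrary. With a motor on one wheel only, the full eight-dimensional system is small-time locally controllable at upright rest. If the torque is not bounded in advance, any two states with the body above the axle can be joined in any prescribed time without falling. With a fixed torque bound $\eps$ and a short time $T$, the largest sideways displacement from rest to rest is of exact order $\eps^4T^8$, except on an explicit hypersurface of parameters, where it is of exact order $\eps^4T^{10}$. With two motors the order is $\eps^2T^4$. Finally, two motors are necessary and sufficient to stabilize a steady upright motion by continuous time-invariant feedback, at all but at most two yaw rates.
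\end{abstract}

\section{Introduction}

In a nonholonomic system with symmetry the momenta need not be conserved, and changes of shape can be used to drive them \cite{BKMM}. A mechanism may therefore need fewer actuators than its linearization suggests. This article determines how many are needed by the \textit{Wheeled Inverted Pendulum} (WIP), the two-wheeled balancing vehicle on which the Segway is based.

The studies of the spatial WIP that we know of place a motor on each wheel. Nonlinear controllability is examined in \cite{salerno}, and on an inclined plane in \cite{nasrallah}. Controllers are designed by partial feedback linearization in \cite{pathak} and by energy shaping in \cite{delgado}, and optimal manoeuvres are computed in \cite{phogat}. In \cite{GBD}, the authors reduce the dynamics by the group $SE(2)\times\mathbb{S}^1$ to a shape equation for the tilt and two momentum equations, each with its own input. They close by observing that the controlled directions form a subbundle $\mathcal{F}^*$ of the rank two momentum bundle $\mathcal{S}^*$, and they propose changing the Lie algebra basis to aid control design. We ask how small $\mathcal{F}^*$ can be. Neither of their two inputs works alone. We shall see that every other fixed direction in the plane of these inputs does, including the one that describes a WIP with a freewheeling second wheel.

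A single input is an unfavourable case for the general theory. The tests of \cite{LM} require certain symmetric products to be neutralized, and single-input mechanical systems without potential are generically not locally configuration controllable \cite{lewis}; see also \cite{mullhaupt} for two-link mechanisms. The one-motor WIP escapes this obstruction in the upright position because of two discrete symmetries. The use of symmetries in local controllability goes back to \cite{sussmann}. Closing a trajectory by reflecting the control, and then perturbing the closed trajectory, is the return method of \cite{coron92}. Its combination with a rescaling of time is also standard \cite{coronbook}. What has to be found for the WIP is the closed trajectories, a rank condition valid for all parameters, and the fourth order term that moves the vehicle sideways. We know of no earlier controllability result or cost estimate for the spatial WIP with one motor.

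The article has two parts. In the first we change the momentum basis and prove controllability (Theorem \ref{thm:control}). It holds locally with small torque, and for all tilts below $\pi/2$ in any given time with unrestricted torque. In the second we prove lower bounds. Under a fixed torque limit, a small sideways shift $y$ takes time of order $|y|^{1/8}$, or $|y|^{1/10}$ for exceptional parameters, against $|y|^{1/4}$ with two motors. We construct gaits that attain these orders (Theorem \ref{thm:cost}). The feedback objective of \cite{GBD}, an upright body with constant momenta, needs both motors if the feedback is continuous and time-invariant, except possibly at two yaw rates (Theorem \ref{thm:feedback}). The classical results that we use are stated in the Appendix.

\section{System description}

Let $(x,y)$ be the midpoint of the axle, $\theta$ the heading, $\alpha$ the tilt from the upward vertical, and $s=r\phi$ the distance rolled, where $r$ is the wheel radius and $\phi$ the mean wheel angle. We treat $\theta$ and $s$ as real numbers. Thus $g=(x,y,\theta,s)$ lies in the universal cover $G$ of $SE(2)\times\mathbb{S}^1$, with product
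\[
(x+iy,\theta,s)(x'+iy',\theta',s')=\big(x+iy+e^{i\theta}(x'+iy'),\,\theta+\theta',\,s+s'\big).
\]
The wheels always roll without slipping or leaving the ground:
\begin{equation}\label{kin}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,\qquad \dot s=v .
\end{equation}
Write $z=\cos\alpha$ and $\sigma=\sin\alpha$. The constrained reduced Lagrangian of \cite{GBD} is
\[
l_c=\tfrac12hv^2+kzv\dot\alpha+\tfrac12c\dot\alpha^2+\tfrac12f\omega^2-\gamma z,\qquad f=f_0+f_1(1-z^2).
\]
In the notation of that paper,
\begin{gather*}
h=m_b+2m_W+2I_{Wyy}/r^2,\qquad k=m_bb,\\
c=m_bb^2+I_{Byy},\qquad f_1=m_bb^2+I_{Bxx}-I_{Bz}.
\end{gather*}
The constant $f_0$ is the upright yaw inertia, and $\gamma$ is $k$ times the acceleration of gravity. We use only that
\begin{equation}\label{param}
h,\,k,\,c,\,\gamma,\,f_0,\,f_0+f_1>0,\qquad hc>k^2 .
\end{equation}
The nonholonomic momenta are $p_1=hv+kz\dot\alpha$ and $p_2=f\omega$, where our $p_1$ is that of \cite{GBD} divided by $r$. The equations of motion are
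\begin{equation}\label{eom}
\begin{gathered}
\dot p_1=k\sigma\omega^2+u_1,\qquad \dot p_2=-k\sigma v\omega+u_2,\\
\frac{d}{dt}(kzv+c\dot\alpha)=\sigma(\gamma-kv\dot\alpha+f_1z\omega^2)-\rho u_1 .
\end{gathered}
\end{equation}
The first two are the momentum equations of \cite{GBD}. The third is the Euler--Lagrange equation for $\alpha$. We take it directly from the Lagrangian, because the shape equation in the arXiv version of \cite{GBD} has misprints, among them the sign of gravity. The constant $\rho\ge0$ is arbitrary. The model of \cite{GBD} has $\rho=0$, and $\rho=r$ includes the reaction of the motors on the body.

\begin{defn}
The \emph{one-motor WIP} is the system \eqref{kin}, \eqref{eom} with $(u_1,u_2)=(u,\delta u)$, for a constant $\delta\ne0$. The \emph{two-motor WIP} has independent $u_1,u_2$. Inputs are piecewise continuous, and we refer to them as torques.
\end{defn}

A torque $ru$ on one wheel gives $\delta=\pm d/2$, where $d$ is the distance between the wheels. The two directions left out of the definition cannot give controllability. If $u_2\equiv0$ then $\{p_2=0\}$ is invariant, and if $u_1\equiv0$ then $\{\alpha=\dot\alpha=0\}$ is invariant. Unless stated otherwise, we consider one motor and $|\alpha|<\pi/2$.

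\subsection{A momentum basis adapted to the motor}

Define the following functions of $z$:
\begin{gather*}
A=kz+\rho h,\qquad B=c+\rho kz,\qquad E=f_1z+\rho k,\\
\Delta=hc-k^2z^2=hB-kzA,\qquad a_1=\frac BA,\qquad a_2=\frac{\delta\Delta}{fA}.
\end{gather*}
For $0<z\le1$ the functions $A,B,\Delta,f,a_1$ and $\delta a_2$ are positive. Put
\[
V=v+a_1\dot\alpha,\qquad J=p_2-\delta p_1,\qquad W=(J+\delta hV)/f .
\]
For $\delta=\pm d/2$, $J$ is the nonholonomic momentum for rotation about the driven wheel. Since $p_1=hV-(\Delta/A)\dot\alpha$, we have
\begin{equation}\label{vel}
v=V-a_1\dot\alpha,\qquad \omega=W-a_2\dot\alpha .
\end{equation}
The torque cancels from the derivatives of $J$ and of $AV=kzv+c\dot\alpha+\rho p_1$. Using $\dot A=-k\sigma\dot\alpha$, we obtain
\begin{equation}\label{VJ}
\dot V=\frac{\sigma}{A}\big(\gamma+E\omega^2+ka_1\dot\alpha^2\big),\qquad
\dot J=-k\sigma\omega(v+\delta\omega).
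\end{equation}
The equation for $V$ also holds with two motors. After substituting \eqref{vel}, the coefficients of $\sigma\dot\alpha^2$ in $\dot V$ and $\dot J$ are
\begin{equation}\label{q}
q_1=\frac{Ea_2^2+ka_1}{A},\qquad q_2=-ka_2(a_1+\delta a_2).
\end{equation}

We take $\xi=(g,\alpha,\dot\alpha,V,J)\in\R^8$ as the state. Its origin $O$ is upright rest at the identity of $G$. From $u=\dot p_1-k\sigma\omega^2$ we get
\begin{equation}\label{torque}
u=-\frac{\Delta}{A}\,\ddot\alpha+\sigma\,u_0(\alpha,\dot\alpha,V,J)
\end{equation}
with $u_0$ analytic. We may therefore prescribe $\ddot\alpha$, solve \eqref{kin}, \eqref{vel} and \eqref{VJ}, and read off the torque. The linearization at $O$ is not controllable, since the input does not affect $J$, $y$, $x-s$ or $f_0\theta-\delta(hs+k\alpha)$ to first order.

\subsection{Discrete symmetries}

Besides left translation by $G$, two operations send motions to motions, with one motor or two.
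\begin{itemize}
\item \emph{Time reversal} replaces $t$ by $-t$ and changes the signs of $\dot\alpha,V,J$.
\item The \emph{fore-aft mirror} changes the signs of $\alpha,\dot\alpha,V,J$ and of the torques. It replaces $g$ by $\iota(g)=(-x,y,-\theta,-s)$.
\end{itemize}
The map $\iota$ is an automorphism of $G$. The mirror keeps the motor on the same wheel.

\begin{defn}
A \emph{manoeuvre} is a motion from $O$ to a state with $\alpha=\dot\alpha=V=J=0$. Its \emph{displacement} is the final value of $g$.
\end{defn}

Displacements multiply under concatenation. If $g$ is a displacement, so are $g^{-1}$ and $\iota(g)$, with the same duration and torque bound. A manoeuvre can be prolonged by waiting at rest with zero torque.

\begin{clm}\label{clm:return}
Let a motion on $[0,\tau]$ start at $O$ and satisfy $\alpha(\tau)=0$. Continue it by
\[
\alpha(t)=-\alpha(2\tau-t)\ \text{ on }[\tau,2\tau],\qquad \alpha(t)=\alpha(4\tau-t)\ \text{ on }[2\tau,4\tau].
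\]
The result is a manoeuvre on $[0,2\tau]$, and it returns to $O$ at time $4\tau$. This is also true if $\gamma=0$.
\end{clm}
\textit{Proof:} The composite of the two symmetries reverses time and sends $(\alpha,\dot\alpha,V,J)$ to $(-\alpha,\dot\alpha,V,J)$. It fixes these four variables at $t=\tau$. A left translate of the transformed motion therefore continues the given one, and it ends at upright rest. Time reversal then retraces the whole manoeuvre. \hfill$\square$

\section{Controllability with one motor}

With $\ddot\alpha$ as the input the system reads $\dot\xi=Z+\ddot\alpha\,Y$, where $Y=\partial_{\dot\alpha}$ and
\begin{gather*}
Z=\dot\alpha\,\partial_\alpha+vX_1+\omega X_2+\dot V\partial_V+\dot J\partial_J,\\
X_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y+\partial_s,\qquad X_2=\partial_\theta .
\end{gather*}
Here $\dot V$ and $\dot J$ stand for the right-hand sides of \eqref{VJ}. Gravity is negligible in fast motions, so the next two claims include the case $\gamma=0$.

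\begin{clm}\label{clm:rank}
For every $\gamma\ge0$, the Lie algebra generated by $Y$ and $Z$ has rank $8$ at $O$.
\end{clm}
\textit{Proof:} Write $Z=Z_0+\dot\alpha Z_1+\dot\alpha^2Z_2$, with $Z_j$ independent of $\dot\alpha$. Then
\[
Z_1=\partial_\alpha-a_1X_1-a_2X_2+\sigma(\ell_1\partial_V+\ell_2\partial_J),\qquad
Z_2=\sigma(q_1\partial_V+q_2\partial_J),
\]
where
\[
\ell_1=-2Ea_2W/A,\qquad \ell_2=k\big(a_2V+(a_1+2\delta a_2)W\big)
\]
are linear in $(V,J)$. The Lie algebra contains
\[
[Y,Z]=Z_1+2\dot\alpha Z_2,\qquad [Y,[Y,Z]]=2Z_2,\qquad [[Y,Z],Z_2]=[Z_1,Z_2].
\]
Put $q=(q_1,q_2)$ and $\ell=(\ell_1,\ell_2)$, and let a prime denote $d/dz$. The field $[Z_1,Z_2]$ has only $\partial_V$ and $\partial_J$ components, and these are $zq-\sigma^2(q'+\ell(q))$. The determinant of $Z_2$ and $[Z_1,Z_2]$ in the $(V,J)$ plane is thus $-\sigma^3D(z)$, where
\begin{equation}\label{D}
\begin{gathered}
D=q_1q_2'-q_2q_1'+ka_2q_1^2+q_3\Big(k(a_1+2\delta a_2)q_1+\frac{2Ea_2q_2}{A}\Big),\\
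q_3=(q_2+\delta hq_1)/f .
\end{gathered}
\end{equation}
We show that the rational function $D$ is not identically zero by evaluating it outside the physical range. Let $z_*=\sqrt{hc}/k>1$ be the positive root of $\Delta$. Both $A$ and $B$ are positive there.

\textbf{Case I:} $f(z_*)\ne0$. At $z_*$ we have $a_2=q_2=0$ and
\[
q_1=\frac{ka_1}{A},\qquad q_2'=\frac{2\delta k^3z_*a_1}{fA},\qquad q_3=\frac{\delta hka_1}{fA}.
\]
Hence $D(z_*)=\delta k^3a_1^2(2kz_*+ha_1)/(fA^2)\ne0$.

\textbf{Case II:} $f(z_*)=0$. Since $f$ is even and of degree at most two, $f=m\Delta$ for a constant $m>0$. So $f_1=mk^2$ and $a_2=\delta/(mA)$. Let $z\to\infty$. If $\rho>0$, then $q_1\sim\rho/z$ and $q_2\sim-\delta\rho/(mz)$. If $\rho=0$, then $q_1=(c+\delta^2/m)/(kz^2)$ and $q_2=-\delta q_1/m$. In both cases the rational function $q_2/q_1$ has a finite limit, so its derivative is $O(z^{-2})$. Also $q_3/q_1=O(z^{-2})$, and the factor multiplying $q_3$ in \eqref{D} is $O(q_1)$. Therefore
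\[
D/q_1^2=\delta/(mz)+O(z^{-2}),
\]
which is nonzero for large $z$.

On the open set $\{\sigma D\ne0\}$, take all combinations of elements of the Lie algebra with smooth coefficients. They are closed under brackets, and at each point they span the same space as the Lie algebra. They include $Y$, $Z_1$, $\partial_V$ and $\partial_J$. Modulo the last two,
\[
[\partial_J,Z]=X_2/f,\qquad [\partial_V,Z]=X_1+\delta hX_2/f,
\]
so they include $X_1$ and $X_2$. These two fields, together with $[X_2,X_1]$ and $[X_2,[X_2,X_1]]$, span the four group directions. Finally, $Z_1$ supplies $\partial_\alpha$. The rank is thus $8$ wherever $\sigma D\ne0$.

The integral curve of $Z+Y$ from $O$ has $\alpha=t^2/2$, so $\sigma D\neq0$ on it for small $t>0$. By (A1) of the Appendix, the rank at $O$ is also $8$. \hfill$\square$

\begin{clm}\label{clm:cover}
Let $\gamma_0\ge0$ and $T,\eps>0$, and let $U$ be an open neighbourhood of $O$. There is a neighbourhood $U'$ of $O$ such that, for all $\gamma$ close enough to $\gamma_0$, any two points of $U'$ are joined in time $T$ by a motion in $U$ with $|\ddot\alpha|\le\eps$.
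\end{clm}
\textit{Proof:} First let $\gamma=\gamma_0$. Choose $\tau_0<T/16$ so small that all motions from $O$ with $|\ddot\alpha|\le\eps$ exist and stay in $U$ for time $16\tau_0$. By Claim \ref{clm:rank} and (A2), there is a motion from $O$ made of eight arcs $\ddot\alpha=\pm\eps$, of total duration less than $\tau_0$, whose endpoint is a local diffeomorphism as a function of the eight durations.

At this endpoint $|\dot\alpha|\le\eps\tau_0$ and $|\alpha|\le\eps\tau_0^2/2$. The input $-\eps\operatorname{sign}\alpha$ then brings $\alpha$ to zero within time $3\tau_0$. Claim \ref{clm:return} completes the motion to a loop at $O$ of duration less than $16\tau_0$.

Now vary the eight durations and keep the later part of the input unchanged. Insert an initial arc with $\ddot\alpha=0$ to make the total time $T$. The later part acts on states by a local diffeomorphism. So the final state is again a local diffeomorphism as a function of the durations, and it equals $O$ at their original values. Inverting this map gives a continuous family of inputs, indexed by a closed ball $|\xi|\le r_0$, such that input $\xi$ steers $O$ to $\xi$ within $U$.

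If the initial state and $\gamma$ are changed little enough, then by compactness all these motions stay in $U$ and their endpoints move by at most $r_0/2$. By (A3), the endpoints still cover the ball of radius $r_0/2$. \hfill$\square$

\medskip
We fix a left-invariant Riemannian distance on $G$.

\begin{theorem}\label{thm:control}
Assume \eqref{param}, $\rho\ge0$ and $\delta\ne0$. For every $T>0$ the one-motor WIP has the following properties.
\begin{enumerate}
\item[(i)] For every $\eps>0$, the states reached from $O$ at time $T$ with $|u|\le\eps$ contain a neighbourhood of $O$.
\item[(ii)] Let $\hat g:[0,T]\to G$ be any continuous curve and let $\eta>0$. Any state with $g=\hat g(0)$, $\alpha=0$ can be steered in time $T$ to any state with $g=\hat g(T)$, $\alpha=0$, with $|\alpha(t)|<\eta$ and $\operatorname{dist}(g(t),\hat g(t))<\eta$ throughout.
\item[(iii)] Let $0<\alpha_*\le\pi/2$. Any two states with $|\alpha|<\alpha_*$ can be joined in time $T$ by a motion with $|\alpha|<\alpha_*$ throughout.
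\end{enumerate}
In (ii) and (iii) the size of the torque depends on the data.
\end{theorem}
\textit{Proof:} Part (i) follows from Claim \ref{clm:cover}, because by \eqref{torque} the torque is small when $\xi$ and $\ddot\alpha$ are small.

For (ii) we may assume $\eta<\pi/2$. Apply Claim \ref{clm:cover} with $\gamma_0=0$, unit time, and
\[
U=\{\operatorname{dist}(g,\mathrm{Id})<\eta/2,\ |\alpha|<\eta\}.
\]
If $(g,\alpha)(t)$ is a motion on $[0,1]$ with gravity constant $\tau^2\gamma$, then $(g,\alpha)(t/\tau)$ is a motion on $[0,\tau]$ with gravity constant $\gamma$. Its velocities $\dot\alpha,V,J$ are divided by $\tau$. So, for small $\tau$, two states can be joined in time $\tau$ within $U$ if both lie in $U'$ after their velocities are multiplied by $\tau$.

Take $\tau=T/N$. Join in succession the initial state, the upright rest states at $\hat g(j\tau)$ for $0<j<N$, and the final state. For large $N$ each consecutive pair meets the condition above after a left translation, by uniform continuity of $\hat g$. Also $\hat g$ moves by less than $\eta/2$ during each step. This proves (ii).

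For (iii) it is enough to bring any state with $0<\alpha<\alpha_*$ to some state with $\alpha=0$, arbitrarily fast and with $0\le\alpha<\alpha_*$. The mirror then treats negative tilts, time reversal treats the final state, and (ii) supplies the middle part. We must choose $\alpha(t)$ so that the solution of the quadratic equations \eqref{VJ} does not blow up.

Fix $\alpha_1$ strictly between the initial tilt and $\alpha_*$. For $0\le\alpha\le\alpha_1$,
\[
|(\dot V,\dot J)|\le C\big(1+|\dot\alpha|+|(V,J)|\big)^2 .
\]
Let $\nu>1+|(V,J)(0)|$. Change $\dot\alpha$ linearly to $-\nu$, in a time so short that $\alpha$ stays in $(0,\alpha_1)$ and $(V,J)$ changes by less than $1$. Then impose $\ddot\alpha=-10C\dot\alpha^2$, so that $|\dot\alpha|$ increases. Let $\psi$ be the decrease of $\alpha$, and put $P=(V,J)/|\dot\alpha|$. Then
\[
\frac{dP}{d\psi}=\frac{(\dot V,\dot J)}{\dot\alpha^2}-10\,C P .
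\]
The first term has norm at most $9C$ when $|P|\le1$, so $P$ stays in the unit ball. Since $|\dot\alpha|=\nu e^{10C\psi}$, the state stays finite until $\alpha=0$. This takes time at most $\alpha_1/\nu$, and $\nu$ can be as large as we wish. \hfill$\square$

\section{The cost of removing a motor}

We now bound the torque and ask how far the vehicle can move in the direction forbidden by the constraints.

\begin{defn}
For $j=1,2$, let $\Lambda_j(\eps,T)$ be the supremum of $|y|$ over all manoeuvres of the $j$-motor WIP with duration $T$, torques bounded by $\eps$, and displacement of the form $(0,y,0,0)$.
\end{defn}

\subsection{Displacement of a small manoeuvre}

Fix $M\ge1$. We work in the range
\begin{equation}\label{range}
0<\eps\le M,\qquad 0<T\le M,\qquad \eps T\le\kappa ,
\end{equation}
with $\kappa$ small. The number $\kappa$ and all implied constants depend only on $M$, the parameters of the WIP, and the fixed profiles chosen below. We put $a=\eps T^2$, so that $a=O(T^2)$. A bar denotes the value of a function at $z=1$.

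In \eqref{eom}, every term other than the accelerations and the torques has a factor $\sigma$. So, with one or two torques bounded by $\eps$, we have $(\dot v,\dot\omega,\ddot\alpha)=O(\eps+|\alpha|)$ as long as the velocities are at most $1$. For a motion from $O$, Gronwall's inequality gives
\begin{equation}\label{apriori}
\dot v,\dot\omega,\ddot\alpha=O(\eps),\qquad v,\omega,\dot\alpha=O(a/T),\qquad \theta,\alpha=O(a).
\end{equation}
For small $\kappa$ these bounds keep the velocities and the tilt below $1$, so they hold on all of $[0,T]$.

Conversely, prescribe $\ddot\alpha=O(\eps)$ for the one-motor WIP, starting at $O$. By \eqref{VJ}, $\dot V$ and $\dot J$ are $O(a)$ as long as $|V|,|J|\le1$. For small $\kappa$ the motion therefore exists on $[0,T]$, and \eqref{torque} gives $u=O(\eps)$.

Set $\lambda=\delta h/f_0$ and $\mu=\delta k/f_0$, and define $\zeta:G\to\mathbb{C}$ by
\[
\zeta(g)=\lambda(x+iy)+i(e^{i\theta}-1).
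\]
It vanishes along the circular path of curvature $\lambda$ that starts at the identity. The parameter that governs sideways motion is
\begin{equation}\label{Xi}
\Xi=\bar Bf_0\,(\bar B\bar\Delta-k\bar Af_0)+\delta^2\bar\Delta^2(c-f_1),
\end{equation}
where $\bar A=k+\rho h$, $\bar B=c+\rho k$ and $\bar\Delta=hc-k^2$. For a non-planar rigid body, $c-f_1=I_{Byy}+I_{Bz}-I_{Bxx}>0$. In that case $\Xi$ vanishes for exactly one positive value of $f_0$ when the other constants are fixed.

\begin{clm}\label{clm:expand}
Consider a one-motor manoeuvre in the range \eqref{range} with $u=O(\eps)$ and displacement $g$. Put $I(t)=\int_0^t\alpha\,dt$ and $K=\int_0^TI\alpha\dot\alpha^2dt$. Then $K=O(a^4)$ and
\begin{align}
\theta(T)&=\frac{\lambda\gamma}{\bar A}\int_0^T(T-t)\,\alpha\,dt+O(aT^4),\label{th}\\
\re\zeta(g)&=-\frac{\bar q_2}{f_0}\int_0^T(T-t)\,\alpha\dot\alpha^2dt+O(a^3T^2),\label{re}\\
\im\zeta(g)&=\frac{\delta^2hk}{\bar A^3f_0^4}\;\Xi\,K+O(a^4T^2).\label{im}
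\end{align}
\end{clm}
\textit{Proof:} From \eqref{apriori} and \eqref{VJ} we have $I,V=O(aT)$ and $J=O(a^3/T)$. Hence $K=O(a^4)$ and $W=O(aT)$. By \eqref{vel},
\[
v=-\bar a_1\dot\alpha+O(aT),\qquad \omega=-\bar a_2\dot\alpha+O(aT),\qquad \theta=-\bar a_2\alpha+O(aT^2).
\]
Substituting in \eqref{VJ} gives
\begin{equation}\label{approx}
\begin{gathered}
\dot V=\gamma\sigma/A+N,\qquad N=\bar q_1\alpha\dot\alpha^2+O(a^3),\\
V=\gamma I/\bar A+O(a^3/T),\qquad \dot J=\bar q_2\alpha\dot\alpha^2+O(a^3).
\end{gathered}
\end{equation}
The definition of $J$ can be written exactly as
\begin{equation}\label{R}
\omega=\lambda v+\mu\dot\sigma+R,\qquad R=(J-f_1\sigma^2\omega)/f_0 .
\end{equation}
Here $R=O(a^3/T)$, and more precisely $f_0R=J+f_1\bar a_2\alpha^2\dot\alpha+O(a^3T)$. We write $\equiv$ for equality up to terms $F(\alpha)\dot\alpha$. Such terms integrate to zero over a manoeuvre.

Since $\omega\equiv\lambda V+R$, we get $\theta(T)=(\lambda\gamma/\bar A)\int_0^TI\,dt+O(a^3)$. As $a^3=O(aT^4)$, this is \eqref{th}.

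The function $H=\zeta+\mu\sigma e^{i\theta}$ vanishes at $t=0$ and equals $\zeta(g)$ at $t=T$. By \eqref{kin} and \eqref{R},
\[
\dot H=e^{i\theta}(-R+i\mu\sigma\omega).
\]
The real part satisfies $\re\dot H\equiv-J/f_0+O(a^3T)$. Since $\int_0^TJ\,dt=\int_0^T(T-t)\dot J\,dt$, this gives \eqref{re}.

For the imaginary part, note that $\sigma\omega(1-\cos\theta)\equiv O(a^4T)$. Also $\sigma\omega\equiv\lambda\sigma V+\sigma R$ by \eqref{R}. Hence
\[
\im\dot H\equiv\lambda\mu\,\sigma V+(\mu\sigma-\sin\theta)R+O(a^4T).
\]
The identity $\Delta=hB-kzA$ gives $\mu+\bar a_2=\lambda\bar a_1$, so $\mu\sigma-\sin\theta=\lambda\bar a_1\alpha+O(aT^2)$. Therefore
\begin{equation}\label{im2}
\im\zeta(g)=\lambda\mu\int_0^T\sigma V\,dt+\frac{\lambda\bar a_1}{f_0}\int_0^T\alpha J\,dt+O(a^4T^2).
\end{equation}
We now use that $V$ and $J$ vanish at both ends. Integration by parts gives
\[
\int_0^T\alpha J\,dt=-\int_0^TI\dot J\,dt=-\bar q_2K+O(a^4T^2).
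\]
Next, $\sigma V=(\bar A/\gamma)(\dot V-N)V+O(a^4T)$, and $V\dot V$ integrates to zero. By \eqref{approx},
\[
\int_0^T\sigma V\,dt=-\bar q_1K+O(a^4T^2+a^6/T^2)=-\bar q_1K+O(a^4T^2).
\]
The coefficient of $K$ in \eqref{im2} is thus $-(\lambda/f_0)(\delta k\bar q_1+\bar a_1\bar q_2)$. Finally, \eqref{q} gives
\[
\delta kq_1+a_1q_2=-\frac{\delta k}{A^3f^2}\big(B^2\Delta f-kABf^2+\delta^2\Delta^2(B-E)\big).
\]
Since $\bar B-\bar E=c-f_1$, the last factor equals $\Xi$ at $z=1$. This proves \eqref{im}. \hfill$\square$

\subsection{Sharp bounds for sideways motion}

\begin{theorem}\label{thm:cost}
Assume \eqref{param}, $\rho\ge0$ and $\delta\ne0$. Let $n=8$ if $\Xi\ne0$ and $n=10$ if $\Xi=0$. For every $M\ge1$ there are $\kappa,C>0$ such that, in the range \eqref{range},
\begin{align*}
C^{-1}\eps^4T^n&\le\Lambda_1(\eps,T)\le C\eps^4T^n,\\
C^{-1}\eps^2T^4&\le\Lambda_2(\eps,T)\le C\eps^2T^4 .
\end{align*}
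\end{theorem}
\textit{Proof:} If $g=(0,y,0,0)$ then $\im\zeta(g)=\lambda y$. So \eqref{im} gives
\[
\Lambda_1=O(|\Xi|a^4+a^4T^2),
\]
which is the first upper bound. The second follows from $\dot y=v\sin\theta$ and \eqref{apriori}.

For the lower bounds it is enough to treat $T$ below a fixed small constant, using torques $O(\eps)$ and total duration at most $8T$. The general case follows by dividing $\eps$ and $T$ by constants and waiting at rest for the remaining time. We use the identities
\begin{equation}\label{cocycle}
\zeta(gg')=\zeta(g)+e^{i\theta}\zeta(g'),\qquad \zeta(\iota(g))=-\re\zeta(g)+i\im\zeta(g),
\end{equation}
where $\theta$ is the heading of $g$. If a displacement $g_*=(x,y,0,s)$ has heading zero, then $g_*\iota(g_*)=(0,2y,0,0)$ and $\lambda y=\im\zeta(g_*)$. So it is enough to produce, in time at most $4T$, a displacement $g_*$ with heading zero and with $|y|$ of the required order.

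Fix a smooth function $\chi\ge0$, not identically zero, supported in $(0,\frac14)$ and symmetric about $\frac18$. Put $\chi_j(t)=\chi(t-\frac{j-1}4)$ for $j=1,\dots,4$. The numbers $m_0=\int\chi$ and $m_1=\int\chi\chi'^2$ are positive.

\textbf{Case I:} one motor, $\Xi\ne0$. Prescribe
\[
\alpha(t)=a\sum_{j=1}^4\beta_j\chi_j(t/T),\qquad \beta_3=-1,\quad\beta_4=-2,
\]
with $(\beta_1,\beta_2)$ near $(1,2)$. The body leans forward twice and then backward twice. By \eqref{approx},
\[
\frac{\bar A\,V(T)}{\gamma m_0\,aT}=\sum_j\beta_j+O(T^2),\qquad
\frac{T\,J(T)}{\bar q_2m_1a^3}=\sum_j\beta_j^3+O(T^2).
\]
Here $\bar q_2\ne0$, because $\bar a_1$ and $\delta\bar a_2$ are positive. The two sums vanish at $(\beta_1,\beta_2)=(1,2)$, where their Jacobian determinant is $9$. Use them as local coordinates and apply (A3). For small $T$ we find $(\beta_1,\beta_2)=(1,2)+O(T^2)$ with $V(T)=J(T)=0$. This gives a manoeuvre, with displacement $g$.

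By the symmetry of $\chi$,
\[
K=a^4m_0m_1\sum_j\beta_j^3\Big(\beta_1+\dots+\beta_{j-1}+\frac{\beta_j}2\Big)=a^4m_0m_1\big(6+O(T^2)\big).
\]
The displacement $g_*=g\,\iota(g)$ has heading zero. By \eqref{cocycle},
\[
\im\zeta(g_*)=(1+\cos\theta)\im\zeta(g)-\sin\theta\,\re\zeta(g).
\]
Claim \ref{clm:expand} gives $\theta=O(aT^2)$ and $\re\zeta(g)=O(a^3)$. So $\im\zeta(g_*)$ is a nonzero constant times $a^4$, up to an error $O(a^4T^2)$. This has the required order $\eps^4T^8$.

\textbf{Case II:} one motor, $\Xi=0$. For $j=1,2$ prescribe
\[
\alpha(t)=ja\,(\chi_1-\chi_4)(t/T).
\]
This is odd about $T/2$, so by Claim \ref{clm:return} it defines a manoeuvre. Let $g_j$ be its displacement and $\theta_j$ the heading of $g_j$. The integrals in \eqref{th} and \eqref{re} are positive for this profile. Hence there are nonzero constants $C_1,C_2$ with
\[
\theta_j=jC_1aT^2+O(aT^4),\qquad \re\zeta(g_j)=j^3C_2a^3+O(a^3T^2),
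\]
and $\im\zeta(g_j)=O(a^4)$. The commutator $g_*=g_1g_2g_1^{-1}g_2^{-1}$ has heading zero. Applying \eqref{cocycle} to $g_*g_2g_1=g_1g_2$ gives
\[
\zeta(g_*)=(1-e^{i\theta_2})\zeta(g_1)-(1-e^{i\theta_1})\zeta(g_2).
\]
Therefore $\im\zeta(g_*)=6C_1C_2a^4T^2+O(a^4T^4)$, which has the required order $\eps^4T^{10}$.

\textbf{Case III:} two motors. The torques now determine $\ddot\alpha$ and $\dot\omega$ independently, so both $\alpha$ and $\theta$ can be prescribed. With $\varphi=\chi_1-\chi_4$, take
\[
\alpha(t)=a\varphi(t/T),\qquad \theta(t)=a\varphi'(t/T).
\]
By \eqref{VJ}, $\dot V$ is $O(a)$ and is odd about $T/2$. Hence $V=O(aT)$ and $V(T)=0$. We obtain a manoeuvre with torques $O(\eps)$, final heading zero, and
\[
y(T)=\int_0^T(V-a_1\dot\alpha)\sin\theta\,dt=-\bar a_1a^2\int_0^1\varphi'^2+O(a^2T^2).
\]
This has the required order $\eps^2T^4$. \hfill$\square$

\subsection{Feedback stabilization of steady motions}

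For any $(v_0,\omega_0)$, the state $\alpha=\dot\alpha=0$, $v=v_0$, $\omega=\omega_0$ is an equilibrium of the reduced system \eqref{eom} with zero torque. These are the upright motions with constant momenta proposed as targets in \cite{GBD}.

\begin{theorem}\label{thm:feedback}
Assume \eqref{param}, $\rho\ge0$, $\delta\ne0$ and $\gamma+(f_1+\rho k)\omega_0^2\ne0$. With two motors, this equilibrium of the reduced system is locally asymptotically stabilizable by smooth static feedback. With one motor, no continuous time-invariant feedback, static or finite-dimensional dynamic, makes it locally asymptotically stable.
\end{theorem}
\textit{Proof:} With two motors, take $(\alpha,\dot\alpha,V,\omega)$ as the state and $(\ddot\alpha,\dot\omega)$ as the inputs. The linearized equation for $V$ is $\dot V=(\gamma+\bar E\omega_0^2)\alpha/\bar A$. The linearization is therefore controllable, and pole placement applies.

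With one motor, \eqref{VJ} has the form $(\dot V,\dot J)=\sigma F$, where $F$ is a continuous function of the reduced state alone. By hypothesis, its value $F_0$ at the equilibrium is nonzero. Nearby $F\cdot F_0>0$, so $(\dot V,\dot J)$ is never a nonzero vector orthogonal to $F_0$. Every closed loop vector field has these two components, so it violates (A4). \hfill$\square$

\medskip
The table collects the results. Its second and third rows give, by Theorem \ref{thm:cost}, the exact orders of the cost of a sideways shift of at least $y$, as $y\downarrow0$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & two motors & one, $\Xi\ne0$ & one, $\Xi=0$\\
\hline
steering as in Theorem \ref{thm:control} & yes & yes & yes\\
least time at a fixed torque bound & $y^{1/4}$ & $y^{1/8}$ & $y^{1/10}$\\
least torque at a fixed time & $y^{1/2}$ & $y^{1/4}$ & $y^{1/4}$\\
feedback as in Theorem \ref{thm:feedback} & yes & no & no\\
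\hline
\end{tabular}
\end{center}

\section{Future work}

Theorem \ref{thm:feedback} leaves room for time-varying and discontinuous feedback. The gaits of Theorem \ref{thm:cost} are a possible starting point for such laws, which would serve a WIP after the failure of one motor. The fast motions in Theorem \ref{thm:control} use large torques and rely on ideal rolling. It remains to find which states can be recovered when the contact forces must stay in a friction cone.

\section{Appendix}

We state the classical results used above.

\medskip\noindent
\textbf{(A1)} \cite{nagano}, \cite[Ch.~5]{AS}. For a Lie algebra of real analytic vector fields, the dimension of the space spanned by its values is constant along every integral curve of a field in the algebra.

\medskip\noindent
\textbf{(A2)} \cite{krener}, \cite[Ch.~8]{AS}. Let a family of smooth vector fields on an open subset of $\R^n$ generate a Lie algebra of rank $n$ at $\xi_0$, and let $\tau_0>0$. There are fields $F_1,\dots,F_n$ in the family such that the map
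\[
(t_1,\dots,t_n)\mapsto e^{t_nF_n}\circ\dots\circ e^{t_1F_1}(\xi_0)
\]
has rank $n$ at some point with all $t_j>0$ and $\sum_j t_j<\tau_0$.

\medskip\noindent
\textbf{(A3)} Let $\Phi$ map the closed ball $|\xi|\le r_0$ of $\R^n$ continuously into $\R^n$, with $|\Phi(\xi)-\xi|\le r_0/2$. Then $\Phi$ takes every value $\xi_*$ with $|\xi_*|\le r_0/2$. This is Brouwer's fixed point theorem for the map $\xi\mapsto\xi-\Phi(\xi)+\xi_*$.

\medskip\noindent
\textbf{(A4)} \cite{brockett}, \cite{zabczyk}, \cite[Ch.~11]{coronbook}. A continuous vector field on an open subset of $\R^n$ maps every neighbourhood of a locally asymptotically stable equilibrium onto a neighbourhood of zero.

\end{document}
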